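\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title{A short proof of anticoncentration for random sums in $\Z_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p$ be a prime and let $Y_1,Y_2,Y_3$ be independent random variables in $\Z_p$ whose point probabilities are at most $\lambda<1$. Costa proved that, for identically distributed variables and $p>2/\lambda$, the point probabilities of their sum are at most a constant smaller than one, depending only on $\lambda$, times $\lambda$.

We give a short proof that uses only the triangle inequality, averaging and the Cauchy--Schwarz inequality. It shows that, if $p\geq 7/(6\lambda)$, then
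\[
\max_{x\in\Z_p}\PP[Y_1+Y_2+Y_3=x]\leq C_\lambda\lambda,
\qquad
C_\lambda=\sqrt{\max\Big\{\frac89,\frac{1+2\lambda}{3}\Big\}},
\]
whether or not the distributions coincide. Costa's bounds for longer sums follow by iteration, with better constants.
\end{abstract}

\section{Introduction}

How likely can a sum of independent random variables be to take one prescribed value? For summands with two possible values, this is the problem of Littlewood and Offord \cite{LO}, solved over the reals by Erd\H{o}s \cite{E}. Leader and Radcliffe \cite{LR} treated more general distributions. In the cyclic group $\Z_p$ of prime order, estimates of this kind are used in the study of Graham's rearrangement conjecture (see \cite{PS}).

For a random variable $X$ in a finite abelian group, write
\[
Q(X)=\max_x\PP[X=x].
\]
Let $Y=Y_1+\dots+Y_\ell$, where the $Y_i$ are independent, take values in $\Z_p$ and satisfy $Q(Y_i)\leq\lambda$. The trivial bound is $Q(Y)\leq\lambda$. When the $Y_i$ are uniform on a set of size $n$, Lev \cite{L1} obtained $Q(Y)\leq 1/p+O(1/(n\sqrt{\ell}))$. As noted in \cite{C}, the explicit form of this estimate gives no gain for $\ell<24$.

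Costa \cite[Theorem 3.3]{C} showed that three summands already give a gain. If the $Y_i$ are identically distributed, $\lambda\leq9/10$ and $p>2/\lambda$, then $Q(Y_1+Y_2+Y_3)\leq C_3\lambda$ for an absolute constant $C_3<1$. The same holds for every $\lambda<1$ with a constant depending on $\lambda$. By iteration, he found an absolute constant $\nu>0$ such that, for $\lambda\leq 9/10$ and any power of three $\ell_0\leq\ell$,
\begin{equation}\label{costa}
Q(Y)\leq\lambda\Big(\frac{3}{\ell_0}\Big)^{\nu}
\qquad\text{whenever}\qquad
p>\frac2\lambda\Big(\frac{\ell_0}{3}\Big)^{\nu}.
\end{equation}
His proof first treats uniform distributions on symmetric sets, using Fourier analysis to pass to the integers, where the Leader--Radcliffe theorem applies. Two further reductions and a numerical optimization lead to general distributions, with $1-C_3$ and $\nu$ of order $10^{-12}$. Another route to such bounds is through the rearrangement inequalities of Lev \cite{L1} and of Madiman, Wang and Woo \cite{MWW}. These identify extremal configurations, and they rest on Pollard's extension \cite{P} of the Cauchy--Davenport theorem.

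The proof given here needs none of these tools, and it treats all distributions at once. We show that if the additive energy of a distribution is close to its trivial bound, then its normalized autocorrelation never takes a value in $[1/3,2/3]$. The points where it exceeds $2/3$ then form a subgroup, and $\Z_p$ has no subgroup of the required size.

The idea of making a subgroup out of popular differences is due to Fournier \cite{F}. The closest argument we know is its version for sets in Diaconis, Shao and Soundararajan \cite[Section 5]{DSS}, which compares the sizes of sets of popular differences at several thresholds. We replace that comparison by a single average, inequality \eqref{gap} below, which applies directly to non-uniform distributions. The way we use the threshold $2/9=\frac13\cdot\frac23$ parallels Coppersmith's analysis of the homomorphism test (see \cite{BCLR}).

Section~2 recalls, with proofs, the elementary inequalities we need. Section~3 contains the main argument. For $0<\lambda<1$, put
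\[
C_\lambda=\sqrt{\max\Big\{\frac89,\frac{1+2\lambda}{3}\Big\}}<1.
\]
Theorem~\ref{three} states that $Q(Y_1+Y_2+Y_3)\leq C_\lambda\lambda$ when $p\geq7/(6\lambda)$. Theorem~\ref{many} states that, for every prime $p$ and every $\ell\geq3^k$,
\[
Q(Y)\leq\max\Big\{C_\lambda^k\lambda,\frac{7}{6p}\Big\}.
\]
Neither requires identical distributions. In particular, for $\lambda\leq9/10$ one may take $C_3=\sqrt{14/15}<0.967$, and \eqref{costa} holds for every $0<\nu\leq0.03$.

\section{Known inequalities}

In this section all random variables take values in a finite abelian group $G$, and a prime on a variable denotes an independent copy of it. The \emph{additive energy} of $X$ is
\[
E(X)=\sum_{t\in G}\PP[X'-X=t]^2.
\]
The first lemma is standard. It reduces the case of three summands to a bound on the energy.

\begin{lem}\label{CS}
If $Y_1,Y_2,Y_3$ are independent, then
\begin{itemize}
\item[(a)] $Q(Y_1+Y_2)\leq Q(Y_1)$;
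\item[(b)] $Q(Y_1+Y_2+Y_3)^2\leq Q(Y_3)\sqrt{E(Y_1)E(Y_2)}$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), condition on $Y_2$. For (b), the Cauchy--Schwarz inequality gives
\[
\PP[Y_1+Y_2+Y_3=x]^2\leq\sum_t\PP[Y_3=x-t]^2\sum_t\PP[Y_1+Y_2=t]^2
\leq Q(Y_3)\,\PP[Y_1+Y_2=Y_1'+Y_2'].
\]
The last probability equals $\sum_t\PP[Y_1'-Y_1=t]\,\PP[Y_2-Y_2'=t]$. By Cauchy--Schwarz again, this is at most $\sqrt{E(Y_1)E(Y_2)}$.
\end{proof}

Now let $Q(X)\leq\lambda$, and define
\begin{equation}\label{rd}
r(t)=\frac{\PP[X'-X=t]}{\lambda},\qquad d(t)=1-r(t).
\end{equation}
Both functions are even. They take values in $[0,1]$ by Lemma~\ref{CS}(a), and $\lambda\sum_t r(t)=1$. If $X$ is uniform on $A$ and $\lambda=1/|A|$, then $d(t)=|(A+t)\setminus A|/|A|$. In that case the next lemma is a well-known property of a function studied by Erd\H{o}s and Heilbronn \cite{EH} and by Olson \cite{O} (see \cite[Section 1]{L2}).

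\begin{lem}\label{triangle}
For all $s,t\in G$ we have $|d(s+t)-d(t)|\leq d(s)$.
\end{lem}

\begin{proof}
Put $F(y)=\PP[X=y]/\lambda\in[0,1]$. Since $\lambda\sum_yF(y)=1$, we have
\[
d(t)=\lambda\sum_yF(y)\big(1-F(y+t)\big).
\]
For $a,b,c\in[0,1]$,
\[
a(1-c)\leq a(1-b)+b(1-c),
\]
because the difference of the two sides is $b(1-a)(1-c)+ac(1-b)\geq0$. Take $a=F(y)$, $b=F(y+s)$, $c=F(y+s+t)$ and sum over $y$ to get $d(s+t)\leq d(s)+d(t)$. Applied to $-s$ and $s+t$, this also gives $d(t)\leq d(s)+d(s+t)$.
\end{proof}

\section{Anticoncentration for three or more summands}

If $Q(X)\leq\lambda$, then $E(X)\leq\lambda$. We first show that near equality forces $1/\lambda$ to be close to the order of a subgroup.

\begin{prop}\label{energy}
Let $X$ take values in a finite abelian group $G$, let $Q(X)\leq\lambda$, and write $E(X)=(1-\delta)\lambda$. If $\delta<1/9$, then $G$ has a subgroup $H$ such that
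\[
\delta\geq\frac23\,\big|1-\lambda|H|\big|.
\]
\end{prop}

\begin{proof}
With $r$ and $d$ as in \eqref{rd}, put $w=rd=d(1-d)$. Then
\[
\lambda\sum_t w(t)=1-\lambda\sum_t r(t)^2=\delta.
\]
The map $u\mapsto u(1-u)$ is $1$-Lipschitz on $[0,1]$, so Lemma~\ref{triangle} gives $w(t)\leq w(s+t)+d(s)$. Average this over $s$ with the weights $\lambda r(s)$, which sum to one. Since $r\leq1$, we obtain, for every $t\in G$,
\begin{equation}\label{gap}
w(t)\leq\lambda\sum_s r(s)w(s+t)+\lambda\sum_s r(s)d(s)\leq2\delta<\frac29.
\end{equation}
Hence $d$ takes no value in $[1/3,2/3]$.

Let $H=\{t\in G: d(t)<1/3\}$. If $s,t\in H$, then $d(s+t)<2/3$ by Lemma~\ref{triangle}, and therefore $d(s+t)<1/3$. So $H$ is closed under addition.

On $H$ we have $r>2/3$, so $w\geq\frac23(1-r)$. Outside $H$ we have $d>2/3$, so $w\geq\frac23r$. Thus $w\geq\frac23|r-\mathbf 1_H|$ everywhere, and
\[
\delta\geq\frac23\,\lambda\sum_t|r(t)-\mathbf 1_H(t)|\geq\frac23\,\big|1-\lambda|H|\big|.
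\]
As $\delta<2/3$, the set $H$ is nonempty. It is therefore a subgroup of the finite group $G$.
\end{proof}

\begin{thm}\label{three}
Let $0<\lambda<1$ and let $p\geq7/(6\lambda)$ be a prime. If $Y_1,Y_2,Y_3$ are independent random variables in $\Z_p$ with $Q(Y_i)\leq\lambda$, then
\[
Q(Y_1+Y_2+Y_3)\leq C_\lambda\lambda.
\]
\end{thm}

\begin{proof}
Fix $i$ and write $E(Y_i)=(1-\delta)\lambda$. If $\delta<1/9$, take $H$ from Proposition~\ref{energy}. We cannot have $H=\Z_p$, since $\frac23(\lambda p-1)\geq\frac19$. So $H=\{0\}$ and $\delta\geq\frac23(1-\lambda)$. In all cases,
\[
\delta\geq\min\Big\{\frac19,\frac23(1-\lambda)\Big\}=1-C_\lambda^2,
\]
that is, $E(Y_i)\leq C_\lambda^2\lambda$. Now apply Lemma~\ref{CS}(b).
\end{proof}

As in \cite{C}, longer sums are handled by grouping the summands into three blocks.

\begin{thm}\label{many}
Let $p$ be a prime, let $0<\lambda<1$, and let $Y$ be a sum of $\ell$ independent random variables $Y_i$ in $\Z_p$ with $Q(Y_i)\leq\lambda$. For every integer $k\geq0$ with $3^k\leq\ell$,
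\[
Q(Y)\leq\lambda_k:=\max\Big\{C_\lambda^k\lambda,\frac{7}{6p}\Big\}.
\]
\end{thm}

\begin{proof}
If $k=0$ or $\lambda<7/(6p)$, this follows from Lemma~\ref{CS}(a). So assume $\lambda\geq7/(6p)$, which gives $7/(6p)\leq\lambda_k\leq\lambda$ for all $k$, and use induction on $k$.

For $\ell\geq3^{k+1}$, split the summands into three blocks of at least $3^k$ terms each. The block sums are independent, and their point probabilities are at most $\lambda_k$ by induction. Since $C_\lambda$ is nondecreasing in $\lambda$, Theorem~\ref{three} gives $Q(Y)\leq C_{\lambda_k}\lambda_k\leq C_\lambda\lambda_k\leq\lambda_{k+1}$.
\end{proof}

Theorem~\ref{three} contains \cite[Theorem 3.3 and Remark 3.4]{C}. The next corollary contains \cite[Theorem 3.5 and Remark 3.6]{C} and \eqref{costa}.

\begin{cor}
Let $p$, $\lambda$ and $Y$ be as in Theorem~\ref{many}, and let $\ell_0=3^k\leq\ell$.
\begin{itemize}
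\item[(a)] If $\epsilon\geq C_\lambda^k$ and $p>2/(\lambda\epsilon)$, then $Q(Y)\leq\epsilon\lambda$.
\item[(b)] If $\lambda\leq9/10$, then \eqref{costa} holds for every $\nu$ with $0<\nu\leq\nu_0:=\frac12\log_3\frac{15}{14}\approx0.0314$.
\end{itemize}
\end{cor}

\begin{proof}
In (a), both terms in the definition of $\lambda_k$ are at most $\epsilon\lambda$. In (b) we have $C_\lambda\leq\sqrt{14/15}=3^{-\nu_0}$, so $C_\lambda^k\leq\ell_0^{-\nu_0}\leq(3/\ell_0)^\nu$. Apply (a) with $\epsilon=(3/\ell_0)^\nu$.
\end{proof}

\subsection{Concluding remarks}
We used only one property of $\Z_p$: each of its subgroups has order $1$ or at least $p$. Theorems~\ref{three} and~\ref{many} therefore hold, with the same proofs, in every nontrivial finite abelian group $G$, where $p$ is now the least prime divisor of $|G|$.

Some restriction on $\lambda$ is needed at both ends of its range. For $\lambda=1/p$ the summands are uniform on $\Z_p$ and there is no gain. If each $Y_i$ has an atom of mass $\lambda$, then $Q(Y_1+Y_2+Y_3)\geq\lambda^3$, so no constant smaller than $\lambda^2$ is possible when $\lambda\geq1/2$. Since $C_\lambda\leq1-(1-\lambda)/3$ for $\lambda\geq5/6$, the gain in Theorem~\ref{three} has the correct order as $\lambda\to1$.

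We do not claim that $C_\lambda$ is optimal. The exponent $\nu_0$ is also well below the exponent $1/2$ in Lev's estimate, which remains the better one for uniform summands when $\ell$ is large and $p$ is large compared with $n\sqrt\ell$.

\end{document}
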